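# A Distributed Bounded Real Lemma for Systems Subject to Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an $\mathcal H_\infty$ norm bound on a transfer matrix that obeys the delays of a communication graph can be certified, in some realization on that graph, by a sum of local storage functions. For strongly connected graphs with unit link delays, such certificates are exact for all stable rational transfer matrices if and only if the graph is a tree with shortcuts that are closed under taking subpaths. In the undirected case these are the dually chordal graphs. On $p$ nodes the loss is at most a factor $\sqrt p$, and it can be $p^{1/2-o(1)}$. For one-block model matching on trees, with the delay constraint on the closed-loop map, we obtain an exact linear matrix inequality with $O(p)$ matrix variables. Their size is the number of unstable zeros of the problem data.

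## I. Introduction

Quadratic invariance [1] makes many control problems with communication delays convex. If the communication graph is strongly connected, the admissible transfer matrices form a subspace $\mathcal S=\mathcal Y\oplus z^{-N}\mathcal{RH}_\infty$, where $\mathcal Y$ consists of structured finite impulse response (FIR) filters. Lamperski and Doyle [2] used this splitting to solve the $\mathcal H_2$ problem. Matni [3] used it to reduce the $\mathcal H_\infty$ problem to a linear matrix inequality (LMI), and asked for more scalable methods. His certificate is global: its Lyapunov variables are dense, and they couple every player with every FIR tap.

Local certificates, meaning block-diagonal solutions of the bounded real inequality, underlie much of scalable analysis and design [4]. They are exact for positive systems [5] and against suitable noncommuting uncertainty [6], but for a given realization they are usually conservative. A transfer matrix in $\mathcal S$, however, has many realizations on its graph. Their existence is known [7], without control of the storage function. To our knowledge it has not been asked whether one of them certifies the true $\mathcal H_\infty$ norm.

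The closest positive answer comes from function theory. Contractive analytic functions of two variables have contractive realizations [8], [9], a fact dual to Andô's theorem [10]. This is the counterpart of an infinite, spatially invariant chain. Static relatives of the question arise in the dilation theory of incidence algebras [11] and in causal decompositions of quantum operations [12].

This paper determines all strongly connected unit-delay graphs on which the answer is always yes, with no assumption of spatial invariance or positivity (Theorems 1 and 2). On these graphs, the conservatism of local certificates is entirely due to the choice of realization. On every other graph, some transfer matrix has a gap that no realization removes. We also find the worst-case exponent of that gap (Theorem 3) and derive an exact local synthesis LMI on trees (Theorem 4).

Two limitations should be kept in mind. Our realizations are generally not minimal, so we make no claim about a prescribed set of state variables. Also, Theorem 4 treats one-block problems, and does not replace the four-block solution of [3].

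Section II states the problem, and Section III collects classical tools. Section IV contains the results, and Section V gives examples on a chain and a ring. Section VI concludes, and the Appendix proves two lemmas used for synthesis.

## II. Problem Formulation

Time is discrete and all matrices are real.

### A. Notation and Graph Theoretic Preliminaries

- $\mathcal{RH}_\infty$ is the set of stable proper real-rational matrices $F=\sum_{k\ge0}F_kz^{-k}$.
- $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms.
- $\mathcal G$ is a strongly connected directed graph on a set $\mathcal V$ of $p\ge2$ nodes. Each link has delay one.
- We write $j\to i$ if $j=i$ or there is a link from $j$ to $i$.
- $d_{ij}$ is the length of a shortest path from $j$ to $i$, and $N=\max d_{ij}$.
- $\mathrm{Out}_k(j)=\{i:d_{ij}\le k\}$ and $\mathrm{In}_k(i)=\{j:d_{ij}\le k\}$.
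- For $K\subset\mathcal V$, $\mathrm{Out}(K)=\bigcup_{j\in K}\mathrm{Out}_1(j)$ and $\mathrm{In}(K)=\bigcup_{i\in K}\mathrm{In}_1(i)$.

### B. Local certificates subject to delay

Node $v$ has an input $w_v$ and an output $y_v$ of any dimension, possibly zero. The delay-constrained subspace of [3] is
$$\mathcal S=\{F\in\mathcal{RH}_\infty:\ (F_k)_{ij}=0\text{ whenever }k<d_{ij}\}.$$

**Definition 1.** A *network realization* is a finite-dimensional system
$$\begin{bmatrix}x(t+1)\\y(t)\end{bmatrix}=U\begin{bmatrix}x(t)\\w(t)\end{bmatrix},\qquad U=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad x=(x_v)_{v\in\mathcal V},$$
in which $C$ and $D$ are block diagonal, and $A_{ij}$ and $B_{ij}$ vanish unless $j\to i$.

Its transfer matrix obeys the delay pattern of $\mathcal S$. A *local certificate* at level $\gamma$ is a matrix $P=\operatorname{diag}(P_v)>0$ such that
$$U^\top\operatorname{diag}(P,I)\,U\le\operatorname{diag}(P,\gamma^2I).\tag{1}$$
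Let $\|F\|_{\mathcal G}$ be the infimum of the levels certified by network realizations of $F$. Local changes of coordinates make $P=I$, so
$$\|F\|_{\mathcal G}=\inf\{\gamma>0:\ F/\gamma\text{ has a network realization with }\|U\|\le1\}.$$
We call such a realization *contractive*. Summing (1) over time gives $\|F\|_\infty\le\|F\|_{\mathcal G}$.

**Problem 1.** Let $\kappa(\mathcal G)=\sup\|F\|_{\mathcal G}/\|F\|_\infty$, over all input and output dimensions and all nonzero $F\in\mathcal S$. When is $\kappa(\mathcal G)=1$, and how large can it be?

**Definition 2.** A *backbone* of $\mathcal G$ is an undirected tree $\mathbb T$ on $\mathcal V$ such that, whenever $j\to i$ and $v$ lies on the tree path between $j$ and $i$, also $j\to v$ and $v\to i$.

Equivalently, all sets $\mathrm{Out}_1(v)$ and $\mathrm{In}_1(v)$ are connected in $\mathbb T$. By strong connectivity, every edge of a backbone is a two-way link. The undirected graphs with a backbone are the *dually chordal* graphs [13].

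**Example 1.** Undirected trees have a backbone. So do chains in which each player reaches everyone within a fixed range, and graphs with a hub linked in both directions to all other nodes. Undirected rings of length at least four have none, and neither do rectangular grids of size at least $2\times2$.

## III. A Review of Lossless Systems and Subtree Families

A realization is *lossless* if $U$ is orthogonal and $A$ is stable. Both Gramians then equal $I$, so the realization is minimal. Its transfer matrix is square and inner, and every square inner matrix in $\mathcal{RH}_\infty$ has such a realization.

**Lemma 1 (Lossless embedding [14], [15]).** Let $F\in\mathcal{RH}_\infty$ be $q\times m$, of McMillan degree $n$, with $\|F\|_\infty\le1$. Then $F$ is the leading block of an inner matrix of size $m+q$ that has a lossless realization of order $n$.

*Proof.* Take a minimal realization in coordinates where the available storage is $|x|^2$. The form $I-U^\top U$ is nonnegative. By the Bellman equation its minimum over $w$ is zero for every $x$, so its rank is at most $m$. Append $m$ rows to make $U$ isometric, and then $q$ columns to make it orthogonal. ∎

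**Lemma 2 (Duchet, Flament, Slater; see [13]).** A finite family of nonempty subsets of $\mathcal V$ consists of connected sets of some tree on $\mathcal V$ if and only if

1. every pairwise intersecting subfamily has a common element, and
2. the intersection graph of the family has no induced cycle of length at least four.

**Lemma 3 (Parrott [16]).** Given matrices $a,b,c,d$, there is a contraction $U$ with $Ua=b$ and $dU=c$ if and only if
$$b^\top b\le a^\top a,\qquad cc^\top\le dd^\top,\qquad ca=db.$$

Indeed, the conditions prescribe a contractive block column and a contractive block row that agree where they overlap. Parrott's theorem supplies the remaining corner.

## IV. Local Certificates Subject to Delays

### A. Graphs with a Backbone

**Theorem 1.** Suppose that $\mathcal G$ has a backbone. Let $F\in\mathcal S$ be $q\times m$, of McMillan degree $n$, with $\|F\|_\infty\le1$. Then $F$ has a contractive network realization of order at most $n+N(m+q)$ in which $A$ is stable. In particular, $\kappa(\mathcal G)=1$.

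As in the two-variable theory [8], we pass to a lossless system and then split its state space. Strong connectivity makes the first step possible on any graph.

**Lemma 4.** Let $\mathcal G$ be any strongly connected graph, and let $F$ be as in Theorem 1. Then $F$ is the leading block of some $\Theta\in\mathcal S$ that has a lossless realization of order $n+N(m+q)$. All other blocks of $\Theta$ lie in $z^{-N}\mathcal{RH}_\infty$.

*Proof.* Apply Lemma 1, and pass each added input and output through a shift register of length $N$. The realization remains lossless. Since $z^{-N}\mathcal{RH}_\infty\subset\mathcal S$, the added channels may be assigned to any node. ∎

Fix a lossless realization $(A,B,C,D)$ of $\Theta$. Let $B_j$ and $C_i$ be the columns of $B$ and rows of $C$ belonging to nodes $j$ and $i$. Define subspaces of the state space, each labelled by a set of nodes:
$$\begin{aligned}\mathcal R_{j,k}&=\operatorname{range}A^{k-1}B_j,&&\text{with label }\mathrm{Out}_k(j),&&k\ge1,\\ \mathcal O_{i,k}&=\operatorname{range}(A^\top)^kC_i^\top,&&\text{with label }\mathrm{In}_k(i),&&k\ge0.\end{aligned}$$
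For $K\subset\mathcal V$, let $\mathcal X(K)$ be the span of those subspaces whose labels are contained in $K$. By minimality, $\mathcal X(\mathcal V)$ is the whole state space.

**Lemma 5.** If $K\cap K'=\emptyset$, then $\mathcal X(K)\perp\mathcal X(K')$. Moreover,
$$A\,\mathcal X(K)\subset\mathcal X(\mathrm{Out}(K)),\qquad A^\top\mathcal X(K)\subset\mathcal X(\mathrm{In}(K)).\tag{2}$$

*Proof.* Consider two subspaces with disjoint labels.

If they are $\mathcal R_{j,k}$ and $\mathcal O_{i,l}$, then $d_{ij}>k+l$. Hence $C_iA^{k+l-1}B_j=(\Theta_{k+l})_{ij}=0$.

If they are $\mathcal R_{j,k}$ and $\mathcal R_{j',k'}$, let $w$ be an impulse at node $j$ at time $-k$, and $w'$ an impulse at node $j'$ at time $-k'$. Since $U$ is orthogonal,
$$\langle x(0),x'(0)\rangle=\sum_{t<0}\big(\langle w(t),w'(t)\rangle-\langle y(t),y'(t)\rangle\big).$$
Before time zero, the inputs and outputs of each trajectory are supported in its label. Every term therefore vanishes. Applying this argument to $U^\top$, with impulses at times $-k-1$ and $-k'-1$, treats $\mathcal O_{i,k}$ and $\mathcal O_{i',k'}$.

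Next, $UU^\top=U^\top U=I$ gives
$$\begin{aligned}A(A^\top)^kC_i^\top&=(A^\top)^{k-1}C_i^\top-\sum_{j\in\mathrm{In}_k(i)}B_j\big((\Theta_k)_{ij}\big)^\top,\\ A^\top A^{k-1}B_j&=A^{k-2}B_j-\sum_{i\in\mathrm{Out}_{k-1}(j)}C_i^\top(\Theta_{k-1})_{ij},\end{aligned}$$
where terms with exponent $-1$ are omitted. Together with $A\mathcal R_{j,k}=\mathcal R_{j,k+1}$ and $A^\top\mathcal O_{i,k}=\mathcal O_{i,k+1}$, these identities prove (2). ∎

*Proof of Theorem 1.* Choose a root of the backbone $\mathbb T$, and let $\mathbb T_v$ consist of $v$ and its descendants. By Lemma 5, the spaces $\mathcal X(\mathbb T_c)$, for the children $c$ of $v$, are mutually orthogonal subspaces of $\mathcal X(\mathbb T_v)$. Set
$$\mathcal X_v=\mathcal X(\mathbb T_v)\ominus\bigoplus_{c\text{ child of }v}\mathcal X(\mathbb T_c).\tag{3}$$
The state space is the orthogonal sum of the $\mathcal X_v$. We assign $\mathcal X_v$ to node $v$, and claim that
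$$v\notin K\quad\Longrightarrow\quad\mathcal X(K)\perp\mathcal X_v.\tag{4}$$

If a set $K'$ is connected in $\mathbb T$, so are $\mathrm{Out}(K')$ and $\mathrm{In}(K')$, because each is obtained from $K'$ by attaching connected sets that meet it. Thus every label is connected. A label that avoids $v$ is therefore either contained in $\mathbb T_c$ for a child $c$ of $v$, or disjoint from $\mathbb T_v$. Its subspace is orthogonal to $\mathcal X_v$, by (3) in the first case and by Lemma 5 in the second. This proves (4).

Applying (4) to $\mathcal R_{j,1}$ and $\mathcal O_{i,0}$ shows that $B$ and $C$ have the required structure. So does $D=\Theta_0$.

It remains to treat $A$. Suppose that $j\not\to i$. Then $i\ne j$, so at least one of the following cases occurs.

- **Case $i\notin\mathbb T_j$.** The tree path from any $u\in\mathbb T_j$ to $i$ contains $j$, so $u\to i$ would force $j\to i$. Hence $i\notin\mathrm{Out}(\mathbb T_j)$. By (2) and (4), $A\mathcal X_j\perp\mathcal X_i$.
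- **Case $j\notin\mathbb T_i$.** The tree path from $j$ to any $u\in\mathbb T_i$ contains $i$, so $j\notin\mathrm{In}(\mathbb T_i)$. By (2) and (4), $A^\top\mathcal X_i\perp\mathcal X_j$.

In both cases $A_{ij}=0$. We have a lossless network realization of $\Theta$, and deleting the added channels completes the proof. ∎

The proof gives the following procedure.

1. Compute a lossless embedding of $F$, and delay the added channels by $N$ steps.
2. Form $\mathcal R_{j,k}$ and $\mathcal O_{i,k}$ for $k<N$. All later labels equal $\mathcal V$.
3. Orthogonalize from the leaves upward as in (3), giving the remaining states to the root.
4. Express $U$ in this basis and delete the added channels.

**Remark 1.** The resulting implementation keeps its gain bound if, at any time, any node replaces its state by a vector of no greater norm. This covers resets, saturation and rounding toward zero.

**Remark 2.** Consider an undirected tree whose links have positive integer delays, equal in both directions. Inserting relay nodes without inputs or outputs gives a unit-delay tree with the same $\mathcal S$. Theorem 1 then applies, provided that the relays are allowed to compute.

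### B. General Graphs

**Theorem 2.** If $\mathcal G$ has no backbone, there is a square inner $\Theta\in\mathcal S$ with $\|\Theta\|_{\mathcal G}>1$. Consequently, $\kappa(\mathcal G)=1$ if and only if $\mathcal G$ has a backbone.

Index the $2p$ neighborhoods as $K_{j+}=\mathrm{Out}_1(j)$ and $K_{i-}=\mathrm{In}_1(i)$. For each node $v$, put $\mathcal A_v=\{a:v\in K_a\}$. The obstruction is a sparse positive semidefinite matrix with no local summand, of the kind studied in [17].

**Lemma 6.** If $\mathcal G$ has no backbone, there is a nonzero $2p\times2p$ matrix $\Gamma\ge0$ such that

1. $\Gamma_{ab}=0$ whenever $K_a\cap K_b=\emptyset$, and
2. no nonzero vector in $\operatorname{range}\Gamma$ is supported in a single $\mathcal A_v$.

*Proof.* One of the conditions of Lemma 2 fails. If a pairwise intersecting subfamily has no common element, take $\Gamma=\chi\chi^\top$, where $\chi$ is its indicator vector.

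Otherwise, the intersection graph has an induced cycle of length $\ell\ge4$. On its indices, let $Z$ be the cyclic shift with one sign changed, so that $Z^\ell=-I$. Set
$$\Gamma=2\cos(\pi/\ell)I-Z-Z^\top,$$
and extend by zero. On the cycle, the eigenvalues are $2\cos(\pi/\ell)-2\cos((2k+1)\pi/\ell)\ge0$. The kernel is spanned by $(\cos(k\pi/\ell))_{k=1}^\ell$ and $(\sin(k\pi/\ell))_{k=1}^\ell$. Any two of the pairs $(\cos(k\pi/\ell),\sin(k\pi/\ell))$ are linearly independent, so a nonzero vector in the range has at least three nonzero entries. But $\mathcal A_v$ is a clique of the intersection graph, and so meets the cycle in at most two indices. ∎

*Proof of Theorem 2.* We construct a transfer matrix that forces $\Gamma$ to be a Gram matrix of states.

*1) Construction.* Scale $\Gamma$ so that $I-\Gamma$ is diagonally dominant with positive diagonal, and partition it by the signs $\pm$. Diagonal dominance gives
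$$I-\Gamma_{++}=E^\top E,\qquad I-\Gamma_{--}=HH^\top,$$
where each row of $E$, and each column of $H$, is supported on one index or on two indices whose neighborhoods intersect.

Give every node one scalar *main* input and one scalar *main* output. Add an output for each row of $E$ and an input for each column of $H$. Place each added channel at a node common to the neighborhoods in its support. Then
$$F=\begin{bmatrix}z^{-2}\Gamma_{-+}&z^{-1}H\\z^{-1}E&0\end{bmatrix}$$
belongs to $\mathcal S$. For the leading block, this holds because $K_{i-}\cap K_{j+}\ne\emptyset$ means $d_{ij}\le2$.

Write $\Gamma=[\Xi_+\ \ \Xi_-]^\top[\Xi_+\ \ \Xi_-]$. Apart from a factor $\operatorname{diag}(z^{-1}I,I)$ on each side, $F$ equals
$$\begin{bmatrix}\Xi_-^\top&H&0\\0&0&I\end{bmatrix}\begin{bmatrix}\Xi_+&0\\0&I\\E&0\end{bmatrix}.$$
This is a coisometry times an isometry, so $\|F\|_\infty\le1$. Let $\Theta$ be given by Lemma 4. A complete graph has a backbone, so $N\ge2$. Therefore $\Theta_0=0$, and the only nonzero blocks of $\Theta_1$ are $E$ and $H$.

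*2) The forced Gram matrix.* In any realization with the channels of $\Theta$, define
$$g_{j+}=(I-C^\top C)Be_j,\qquad g_{i-}=A^\top C^\top e_i,$$
where $e_j$ and $e_i$ select main channels. In a lossless realization of $\Theta$ we have $D=0$, and hence
$$B^\top B=I,\quad CC^\top=I,\quad AC^\top=0,\quad AA^\top=I-BB^\top.$$
The Gram matrix of the $g_a$ thus has diagonal blocks $I-E^\top E$ and $I-HH^\top$. Its lower left block is the main block of $CAB=\Theta_2$. It therefore equals $\Gamma$.

*3) Passing to the limit.* Suppose that $\|\Theta\|_{\mathcal G}=1$. Take contractive network realizations of $\Theta/\gamma$, of arbitrary orders, along a sequence $\gamma\to1$. For an input $w$ finitely supported in $t<0$, and with $y=\Theta w$, contractivity gives
$$\gamma^{-2}\sum_{t\ge0}|y(t)|^2\le|x(0)|^2\le\sum_{t<0}\big(|w(t)|^2-\gamma^{-2}|y(t)|^2\big).$$
Since $\Theta$ is inner, both bounds converge to the value of $|x(0)|^2$ in a lossless realization. By polarization, the inner products between columns of the matrices $A^kB$ converge to their lossless values. Transposition gives the same for the matrices $(A^\top)^lC^\top$. The mixed inner products are entries of $\Theta_{k+l+1}/\gamma$, so they converge too. Hence the Gram matrix of the $g_a$ tends to $\Gamma$.

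In a network realization, $g_a$ is supported on the nodes of $K_a$. Splitting the inner products by node writes the Gram matrix as $\sum_v\Gamma_v$, where $\Gamma_v\ge0$ is supported on $\mathcal A_v\times\mathcal A_v$. These summands are bounded and of fixed size. Along a subsequence they converge to such a decomposition of $\Gamma$. Now $0\le\Gamma_v\le\Gamma$ implies $\operatorname{range}\Gamma_v\subset\operatorname{range}\Gamma$, so Lemma 6 forces every $\Gamma_v$ to vanish. This contradicts $\Gamma\ne0$. ∎

We turn to the size of the gap.

**Theorem 3.** Every strongly connected graph on $p$ nodes has $\kappa(\mathcal G)\le\sqrt p$. There is an absolute constant $c$ such that, for all large $p$, some connected undirected graph on $p$ nodes has
$$\kappa(\mathcal G)\ge\sqrt p\,e^{-c\sqrt{\log p}}.$$

*Proof.* *1) Upper bound.* Let $F\in\mathcal S$ with $\|F\|_\infty\le1$. For each $j$, the block column $(z^{d_{ij}}F_{ij})_i$ is stable and proper, with norm at most one. Realize it contractively at node $j$, and pass its $i$th output through registers along a shortest path to $i$. This is a contractive network realization of the $j$th block column of $F$.

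Run these $p$ systems in parallel. At each node, add their outputs and divide by $\sqrt p$. This last operation is a contraction, so we obtain a contractive network realization of $F/\sqrt p$.

*2) Lower bound.* We use the graphs of Ruzsa and Szemerédi [18]. Let $r=\lfloor p/3\rfloor$. By Behrend's theorem [19], there is a set $\mathcal B$ of $s\ge re^{-c_0\sqrt{\log r}}$ integers in $[0,r/2)$ with no nontrivial three-term arithmetic progression. For elements of $\mathcal B$, the congruence $b'+b''\equiv2b\pmod r$ then forces $b'=b''=b$.

Take left, middle and right copies of $\mathbb Z_r$. For each $b\in\mathcal B$, join left node $a$ to middle node $a+b$, and middle node $a$ to right node $a+b$. Make the middle nodes, together with any leftover nodes, a clique. The only walk of length at most two from left node $a$ to right node $a+2b$ passes through middle node $a+b$.

Place scalar inputs on the left and scalar outputs on the right. Let $F=z^{-2}\Phi\in\mathcal S$, where $\Phi_{a+2b,a}=\epsilon_b\in\{\pm1\}$ and all other entries vanish. The singular values of this circulant are $|\sum_b\epsilon_b\omega^{2b}|$, with $\omega^r=1$. For random signs, Hoeffding's inequality shows that each real or imaginary part of these sums exceeds $\sqrt{2s\log(5r)}$ in modulus with probability at most $2/(5r)$. There are $2r$ such parts, so some choice of signs gives
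$$\|F\|_\infty\le2\sqrt{s\log(5r)}.$$

Suppose that $F/\gamma$ has a contractive network realization. Then $\Phi/\gamma=(CA)B$, and uniqueness of the middle node gives
$$\gamma^{-1}\le|(CA)_{a+2b,\,a+b}|\;|B_{a+b,\,a}|.$$
Distinct pairs $(a,b)$ use distinct blocks of each factor. Summing and applying the Cauchy–Schwarz inequality, we find
$$rs/\gamma\le\|CA\|_F\|B\|_F\le r.$$
Hence $\|F\|_{\mathcal G}\ge s$, and $\kappa(\mathcal G)\ge\frac12\sqrt{s/\log(5r)}$. ∎

### C. Synthesis on Trees

Now let $\mathcal G$ be an undirected tree. Let $\mathcal T_1,\mathcal T_2,\mathcal T_3\in\mathcal{RH}_\infty$, where $\mathcal T_2$ and $\mathcal T_3$ are square and invertible on the unit circle.

**Problem 2.** Given $\gamma>0$, find $Q\in\mathcal{RH}_\infty$ such that $F=\mathcal T_1+\mathcal T_2Q\mathcal T_3$ lies in $\mathcal S$ and $\|F\|_\infty\le\gamma$.

The delay pattern is preserved by products, and by inversion of power series with an invertible constant term. Problem 2 therefore includes the following cases.

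- **Model matching.** If all $\mathcal T_i\in\mathcal S$, and $\mathcal T_2(\infty)$ and $\mathcal T_3(\infty)$ are invertible, then $F\in\mathcal S$ exactly when $Q\in\mathcal S$. This is the problem of [3] for such data.
- **Robust stabilization.** Let $P_{22}$ be a strictly proper rational plant that obeys the delay pattern and has no poles on the unit circle. As $K$ ranges over stabilizing controllers, $F=K(I-P_{22}K)^{-1}$ has the above form, with coprime denominators of $P_{22}$ as $\mathcal T_2$ and $\mathcal T_3$. Moreover, $K$ obeys the pattern exactly when $F$ does. This is Glover's problem [20] subject to delays.

Define the following data.

1. Let $U_i$ be the left inner factor of $\mathcal T_2$. Choose a lossless realization, with state matrix $M^\top$ and output matrix $L^\top$.
2. Let $V_{ci}$ be the right inner factor of $\mathcal T_3$. Choose a lossless realization, with state matrix $\Lambda^\top$ and input matrix $W^\top$.
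3. Let $\nu$ be the sum of their orders. This is the total number of zeros of $\det\mathcal T_2$ and $\det\mathcal T_3$ in $1<|z|\le\infty$.
4. Let $(Z,R,J)=\mathcal I(\mathcal T_1)/\gamma$, where
$$\mathcal I(F)=\Big(\sum_kF_kW\Lambda^k,\ \ \sum_kM^kLF_k,\ \ \sum_{k,l\ge0}M^kLF_{k+l+1}W\Lambda^l\Big).$$

Write $W_v,Z_v$ for the block rows, and $L_v,R_v$ for the block columns, that belong to node $v$. For each ordered pair with $u\to v$, including $u=v$, introduce $\nu\times\nu$ variables
$$G_{vu}=\begin{bmatrix}X_{vu}&J_{vu}^\top\\J_{vu}&Y_{vu}\end{bmatrix}\ge0,\qquad \hat G_{vu}=\begin{bmatrix}\hat X_{vu}&\hat J_{vu}^\top\\\hat J_{vu}&\hat Y_{vu}\end{bmatrix}\ge0.\tag{5}$$
The diagonal blocks have the sizes of $\Lambda$ and $M$. A single subscript on these blocks denotes a sum, as in $X_v=\sum_{u\to v}X_{vu}$.

**Theorem 4.** Let $\mathcal G$ be an undirected tree, and let $\mathcal T_2,\mathcal T_3$ be square and invertible on the unit circle. Problem 2 is solvable if and only if there are matrices (5) such that, for all $v$ and all $u\to v$,
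$$G_{vu}+G_{uv}=\hat G_{vu}+\hat G_{uv},\tag{6}$$
$$\begin{aligned}\hat X_v+Z_v^\top Z_v&\le\Lambda^\top X_v\Lambda+W_v^\top W_v,\\ Y_v+R_vR_v^\top&\le M\hat Y_vM^\top+L_vL_v^\top,\\ J_v\Lambda+R_vW_v&=M\hat J_v+L_vZ_v,\end{aligned}\tag{7}$$
and
$$\sum_vJ_v=J.\tag{8}$$
In that case $F$ can be chosen so that $F/\gamma$ has a contractive network realization with at most $(\deg v+1)\nu$ states at node $v$.

Two lemmas are needed, both proved in the Appendix. The first is the classical reduction to bitangential interpolation [21].

**Lemma 7.** A matrix $F\in\mathcal{RH}_\infty$ lies in $\mathcal T_1+\mathcal T_2\,\mathcal{RH}_\infty\mathcal T_3$ if and only if $\mathcal I(F)=\mathcal I(\mathcal T_1)$.

**Lemma 8.** On an undirected tree, every $F\in\mathcal S$ with $\|F\|_\infty\le1$ has a network realization with local states $x_v=(x_{vu})_{u\to v}$ whose update has two stages.

1. At each node, a contraction $U_v$ maps $(x_v,w_v)$ to $(\hat x_v,y_v)$, where $\hat x_v=(\hat x_{vu})_{u\to v}$.
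2. On each link, an orthogonal matrix maps $(\hat x_{vu},\hat x_{uv})$ to the next value of $(x_{vu},x_{uv})$. The next value of $x_{vv}$ is $\hat x_{vv}$.

*Proof of Theorem 4.* Scale $\mathcal T_1$ so that $\gamma=1$. For a contractive realization of $F$, put
$$\Psi=\sum_kA^kBW\Lambda^k,\qquad\Omega=\sum_kM^kLCA^k.$$
These are the unique solutions of $\Psi=A\Psi\Lambda+BW$ and $\Omega=M\Omega A+LC$. Moreover,
$$\mathcal I(F)=(C\Psi\Lambda+DW,\ \ M\Omega B+LD,\ \ \Omega\Psi).$$
Suppose that the realization has the form in Lemma 8, and let $\Sigma$ be the orthogonal matrix of the second stage. Then $\mathcal I(F)=(Z,R,J)$ holds exactly when there are $\Psi,\Omega$ such that, with $\hat\Psi=\Sigma^\top\Psi$ and $\hat\Omega=\Omega\Sigma$,
$$U_v\begin{bmatrix}\Psi_v\Lambda\\W_v\end{bmatrix}=\begin{bmatrix}\hat\Psi_v\\Z_v\end{bmatrix},\qquad[\,M\hat\Omega_v\ \ L_v\,]U_v=[\,\Omega_v\ \ R_v\,],\qquad\Omega\Psi=J.\tag{9}$$

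*Necessity.* By Lemmas 7 and 8, a solution has a realization satisfying (9). Let $G_{vu}$ be the Gram matrix of the columns of $[\Psi_{vu}\ \ \Omega_{vu}^\top]$, and define $\hat G_{vu}$ likewise. Orthogonality on each link gives (6). Lemma 3 gives (7), and $\Omega\Psi=J$ is (8).

*Sufficiency.* Define
$$[\Psi_{vu}\ \ \Omega_{vu}^\top]=G_{vu}^{1/2},\qquad[\hat\Psi_{vu}\ \ \hat\Omega_{vu}^\top]=\hat G_{vu}^{1/2}.$$
On each link, (6) says that the two stacked hatted factors have the same Gram matrix as the two stacked unhatted factors. An orthogonal matrix therefore maps the former to the latter. For $u=v$ the factors coincide. This defines $\Sigma$.

By (7) and Lemma 3 there are contractions $U_v$ satisfying the first two equations of (9), and (8) gives the third. The resulting network realization is contractive and has the stated local orders. Its transfer matrix is rational and bounded by one in $|z|>1$, so it lies in $\mathcal S$. By Lemma 7 it solves Problem 2. ∎

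Synthesis thus proceeds as follows.

1. Compute the two inner factors and $\mathcal I(\mathcal T_1)$.
2. Maximize $1/\gamma$ subject to (5)–(8). After Schur complements, this is a semidefinite program.
3. Construct $\Sigma$ and the $U_v$ as in the proof. They realize $F/\gamma$.
4. Set $Q=\mathcal T_2^{-1}(F-\mathcal T_1)\mathcal T_3^{-1}$.

**Remark 3.** The program has $O(p\nu^2)$ scalar unknowns, whatever the diameter and the channel dimensions. Its only global constraint is the sum (8). For comparison, on a $p$-player chain with scalar channels, the FIR filter of [3] alone has $\Theta(p^3)$ unknowns. In robust stabilization, $\nu$ is twice the number of unstable plant poles.

## V. Examples

First consider the three-player chain with
$$A=\begin{bmatrix}0&1&0\\1&0&1\\0&-1&0\end{bmatrix},\qquad B=C=I,\qquad D=0.$$
Since $A^3=0$, the system is stable. The first two diagonal entries of (1) require $P_2+1\le P_1$ and $P_1+P_3+1\le P_2$. This realization therefore has no local certificate at any level. By Theorem 1, the same transfer matrix has a realization on the same chain, with at most $15$ states, that certifies its exact $\mathcal H_\infty$ norm.

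Next consider the four-player undirected ring. Let
$$u=\tfrac12(1,1,1,1)^\top,\qquad\Pi=I-uu^\top,\qquad\Phi=\Pi-uu^\top,\qquad F=z^{-2}\Phi.$$
Then $F\in\mathcal S$ and $\|F\|_\infty=1$. We show that $\|F\|_{\mathcal G}=11/9$.

Given a contractive network realization of $F/\gamma$, put
$$H=\tfrac{\sqrt\gamma}2(B+A^\top C^\top),\qquad E=\tfrac{\sqrt\gamma}2(B-A^\top C^\top).$$
Then $H^\top H-E^\top E=\Phi$ and $H^\top H+E^\top E\le\gamma I$. It follows that $|Eu|^2\ge1$ and $\|E\Pi\|_F^2\le\frac32(\gamma-1)$. Each row $e^\top$ of $E$ vanishes at the node opposite the one that stores it. Thus $(e^\top u)^2\le\frac34|e|^2$, or equivalently $(e^\top u)^2\le3|\Pi e|^2$. Summing over rows gives $1\le\frac92(\gamma-1)$, so $\gamma\ge11/9$.

For the reverse inequality, let $E=\frac13(4uu^\top-I)$, and let $H$ have the six rows $\frac{\sqrt{10}}6(e_i-e_j)^\top$, $i<j$. Then $E^\top E=uu^\top+\frac19\Pi$ and $H^\top H=\frac{10}9\Pi$. With $\gamma=11/9$, the system
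$$\xi(t+1)=\gamma^{-1/2}\begin{bmatrix}H\\E\end{bmatrix}w(t),\qquad\eta(t+1)=\gamma^{-1/2}[\,H^\top\ \ {-E^\top}\,]\xi(t),\qquad y=\eta$$
is a contractive realization of $F/\gamma$. Each row of $H$ and $E$ is supported in the neighborhood of some node. Storing the corresponding entry of $\xi$ there makes it a network realization.

## VI. Conclusion

Among strongly connected unit-delay graphs, those with a backbone are exactly the ones on which every $\mathcal H_\infty$ bound has a local certificate in some network realization. Over all such graphs on $p$ nodes, the largest loss is $p^{1/2-o(1)}$. On trees, exactness leads to a local synthesis LMI for one-block problems.

Three questions remain open here: the growth of $\kappa$ on rings and grids, the least order needed in Theorem 1, and whether four-block problems on trees admit an equally small LMI.

## Appendix

### A. Interpolation Conditions

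We prove Lemma 7. Put $E=F-\mathcal T_1$, and let $\ell_2^+$ denote the square summable signals supported in $t\ge0$. The outer factors of $\mathcal T_2$ and $\mathcal T_3$ are invertible in $\mathcal{RH}_\infty$. Hence $E\in\mathcal T_2\,\mathcal{RH}_\infty\mathcal T_3$ exactly when $U_i^{-1}EV_{ci}^{-1}$ is causal on two-sided $\ell_2$, that is, when
$$E\,V_{ci}^{-1}\ell_2^+\subset U_i\ell_2^+.$$
The lossless realizations give
$$U_i\ell_2^+=\Big\{y\in\ell_2^+:\sum_kM^kLy(k)=0\Big\},\qquad V_{ci}^{-1}\ell_2^+=\ell_2^+\oplus\{w_\xi\},$$
where $\xi$ ranges over the state space of $V_{ci}$, $w_\xi(-1-l)=W\Lambda^l\xi$ for $l\ge0$, and $w_\xi(t)=0$ for $t\ge0$.

Testing on impulses shows that $E\ell_2^+\subset U_i\ell_2^+$ exactly when the second component of $\mathcal I(E)$ is zero. All signals $Ew_\xi$ vanish for $t<0$ exactly when the first component is zero. They then lie in $U_i\ell_2^+$ exactly when the third is zero. ∎

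### B. Node and Link Factorizations

We prove Lemma 8. The factorization is a tree version of the local decoupling of one-dimensional quantum walks [22].

The proof of Theorem 1 gives an orthogonal network realization $U$ of an extension $\Theta$ of $F$. Let $U_{uv}$ be its block from $(x_v(t),w_v(t))$ to $(x_u(t+1),y_u(t))$. For adjacent nodes $u\ne v$, set
$$\hat{\mathcal X}_{vu}=\operatorname{range}U_{uv}^\top,\qquad\mathcal X_{vu}=\operatorname{range}U_{vu}.$$
Since $C$ and $D$ are block diagonal, $\mathcal X_{vu}\subset\mathcal X_v$. Distinct neighbors $u,u'$ of $v$ are not adjacent and have no other common neighbor. Orthogonality of $U$ therefore gives $U_{uv}U_{u'v}^\top=0$ and $U_{vu}^\top U_{vu'}=0$. So each of the two families of subspaces at $v$ is mutually orthogonal.

Fix a link $\{u,v\}$. Let $\Pi$ and $\Pi'$ project the domain and codomain of $U$ onto the nodes on the $v$ side of this link. The only nonzero blocks of $\Delta=U\Pi-\Pi'U$ are $U_{uv}$ and $-U_{vu}$. Since $U\Delta^\top=\Delta U^\top$, the matrix $U$ maps
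$$\operatorname{range}\Delta^\top=\hat{\mathcal X}_{vu}\oplus\hat{\mathcal X}_{uv}\qquad\text{onto}\qquad\operatorname{range}\Delta=\mathcal X_{vu}\oplus\mathcal X_{uv}.$$
This restriction is the orthogonal matrix of the link.

Finally, let $\mathcal X_{vv}=\mathcal X_v\ominus\bigoplus_{u\ne v}\mathcal X_{vu}$. A vector $(x_v,w_v)$ orthogonal to all $\hat{\mathcal X}_{vu}$ is annihilated by every $U_{uv}$ with $u\ne v$. Its image under $U$ stays at node $v$ and is orthogonal to every $\mathcal X_{vu}$ with $u\ne v$. The image thus has the form $(\hat x_{vv},y_v)$ with $\hat x_{vv}\in\mathcal X_{vv}$.

Let $U_v$ act as $U$ on these vectors and as the identity on each $\hat{\mathcal X}_{vu}$. Each $U_v$ is an isometry, and it remains a contraction when the added channels of $\Theta$ are deleted. ∎
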